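\documentclass[11pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\ensuremath{\exists\mathbb{R}}}
\newcommand{\FPNP}{\ensuremath{\mathrm{FP}^{\mathrm{NP}}}}

\begin{document}
\begin{frontmatter}
\title{The Exact Complexity of the Outcome Range Problem in Interval Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \emph{outcome range problem} asks for the smallest and the largest value of a linear function on the optimal solutions of a linear program with interval data. Mohammadi and Gentili proved it NP-hard for interval right-hand sides and left the general version for future work. We determine the complexity of both versions. With interval right-hand sides, computing the range is \FPNP-complete already for assignment problems with costs $1$ and $2$, and it is NP-hard to tell whether the range of a single shipment is $[0,0]$ or $[0,1]$. With independent intervals in the matrix, the decision problem is complete for the existential theory of the reals, already for generalized transportation problems. It remains in NP when a fixed number of rows and columns contain all uncertain matrix entries. This gives a dichotomy for all classes of uncertainty patterns closed under taking subgraphs. We also show that every real algebraic number is an endpoint of some outcome range.
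\end{abstract}
\end{frontmatter}

\section{Introduction}

A plan that is chosen for its cost is often judged by something else. A regulator may care about the emissions of a cheapest shipping plan, and a health agency about the distance traveled by one community under an optimal assignment of patients. Such a second criterion is called an \emph{outcome function}. When the data are known only up to intervals, one would like to know its best and worst values over all plans that can be optimal.

Mohammadi and Gentili \cite{MG} introduced this question as the outcome range problem (ORP). Their main theorem states that it is NP-hard when only the right-hand side is uncertain, a case denoted by ORP$_b$. They derive this from a theorem of Garajov\'a and Hlad\'ik \cite{GH} on the interval hull of the optimal set. An exact method for interval costs and right-hand sides was later given in \cite{GRH}. We refer to \cite{survey} for background on interval linear programming.

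More is known from neighboring areas, since ORP$_b$ is a bilevel linear program whose leader selects the right-hand side. (i) Buchheim \cite{Buch} proved that the decision version of bilevel linear programming is in NP, and Buchheim and Duer \cite{BD} showed that it is NP-complete to decide whether one variable can take a prescribed value in an optimal solution. (ii) Sugishita and Carvalho proved NP-hardness with a single leader variable occurring in a single constraint \cite{SC1}, and \FPNP-hardness of the general bilevel search problem \cite{SC2}. These results concern general constraint matrices. (iii) For networks, Disser and Skutella \cite{DS} proved, using exponentially large numbers, that it is NP-hard to decide whether a parametric minimum cost flow ever uses a given arc. Hoppmann-Baum \cite{HB} proved NP-hardness of finding the most expensive feasible scenario of a transportation problem. Buchheim et al.\ \cite{BDLMM} obtained hardness results for a discrete relative, in which a leader selects edges of a matching so that the follower's optimal completion contains a prescribed edge. (iv) For a matrix depending on one scalar parameter, Boveroux et al.\ \cite{BCLL} showed that the decision problems for the best and worst optimal values are NP-complete. We know of no earlier classification of ORP with an interval matrix.

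In this paper, we prove three theorems.
\begin{itemize}
\item ORP$_b$ is \FPNP-complete, and cannot be approximated at all unless P${}={}$NP, already for assignment problems with two cost values in which every scenario is feasible (Theorem~\ref{thm:b}). What is new relative to (i) and (ii) is the restriction to this class, whose matrices are totally unimodular and whose data are $0$, $1$ and $2$.
\item The general ORP is \ER-complete, already for generalized transportation problems (Theorem~\ref{thm:A}). Unless NP${}={}$\ER, it is thus strictly harder than bilevel linear programming.
\item ORP is in NP if a fixed number of rows and columns contain all uncertain matrix entries, however many such entries there are (Theorem~\ref{thm:cover}).
\end{itemize}
Together they give a dichotomy according to the positions of the uncertain entries (Corollary~\ref{cor:dich}).

Section~\ref{sec:ex} contains an introductory example, and Section~\ref{sec:def} the definitions. Sections~\ref{sec:b} and~\ref{sec:A} treat the complexity of ORP$_b$ and of ORP. Section~\ref{sec:prop} discusses optimal scenarios and values, and Section~\ref{sec:concl} concludes.

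\section{An Irrational Outcome: An Introductory Example}\label{sec:ex}

Suppose that two machines share one unit of work, and that their fuel rates $\theta,\theta'\in[1,2]$ vary independently. The least fuel consumption is given by
\begin{equation}\label{eq:block}
\min\; q+q' \quad\text{subject to}\quad \theta p\le q,\quad \theta'p'\le q',\quad p+p'\ge1,\quad p,p',q,q'\ge0 .
\end{equation}
If $\theta\ne\theta'$, the better machine does all the work. If $\theta=\theta'$, every split is optimal. Hence the optimal solutions $(p,p',q,q')$ of all scenarios together form the curved surface
\begin{equation}\label{eq:surface}
\{(p,\;1-p,\;\theta p,\;\theta(1-p)):\ p\in[0,1],\ \theta\in[1,2]\}.
\end{equation}
Now add a variable $w$ of cost zero, with the linear constraints
\[
|q+q'-1-p|\le w,\qquad |q-1|\le w,\qquad w\le1 .
\]
Every point of \eqref{eq:surface} satisfies them with $w=1$, so the optimal choices of $(p,p',q,q')$ do not change. Take the outcome function $f=p+2w$, and let $\tau=(\sqrt5-1)/2$. Every optimal solution satisfies
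\[
|p-\tau|\le|p^2+p-1|\le p\,|1+p-\theta|+|\theta p-1|\le 2w .
\]
Thus $f\ge\tau$, and equality holds for $p=\tau$, $\theta=\theta'=1+\tau$ and $w=0$. The least outcome is irrational although the data are integers. The reason is that optimality can force independent coefficients to agree. Theorem~\ref{thm:A} rests on the same effect.

\section{The Outcome Range Problem}\label{sec:def}

We use the notation of \cite{MG}. An interval matrix is a set $\mathbf A=\{A\in\R^{m\times n}:\underline A\le A\le\overline A\}$, and interval vectors $\mathbf b,\mathbf c$ are defined in the same way. All bounds are rational. An entry is \emph{uncertain} if its two bounds differ. A \emph{scenario} is a choice of $A\in\mathbf A$, $b\in\mathbf b$, $c\in\mathbf c$, and it determines the linear program
\begin{equation}\label{eq:lp}
\min\; c^Tx\quad\text{subject to}\quad Ax\le b,\quad x\ge0 .
\end{equation}
The \emph{optimal set} $\Omega$ consists of the vectors that are optimal in at least one scenario. By duality, $x\in\Omega$ if and only if there are a scenario and vectors $x',y,y'$ with
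\begin{subequations}\label{eq:kkt}
\begin{gather}
Ax+x'=b,\qquad c+A^Ty=y',\qquad x,x',y,y'\ge0,\label{eq:kkt1}\\
y_ix'_i=0\quad\forall i,\qquad x_jy'_j=0\quad\forall j.\label{eq:kkt2}
\end{gather}
\end{subequations}
Given a rational outcome function $f(x)=r^Tx$, ORP asks for
\[
\underline f:=\inf\{f(x):x\in\Omega\},\qquad \overline f:=\sup\{f(x):x\in\Omega\}.
\]
When we speak of computing these values, we assume as in \cite{MG} that they are finite. The \emph{decision version} asks whether some $x\in\Omega$ satisfies $f(x)\le\gamma$ for a given rational $\gamma$. In ORP$_b$, neither $\mathbf A$ nor $\mathbf c$ has uncertain entries.

The class \FPNP\ consists of the functions computable in polynomial time with an NP oracle. The class \ER\ consists of the problems that reduce in polynomial time to the solvability, over the reals, of polynomial equations and inequalities with integer coefficients. It contains NP, and the inclusion is believed to be strict \cite{SCM}.

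\subsection{Our Focus}

Our upper bounds hold for all programs \eqref{eq:lp}. Our lower bounds use only the generalized transportation problem
\begin{equation}\label{eq:tp}
\min\;\sum_{i,j}c_{ij}x_{ij}\quad\text{subject to}\quad
\sum_j a_{ij}x_{ij}\le s_i\ \ \forall i,\qquad \sum_i x_{ij}\ge d_j\ \ \forall j,\qquad x\ge0 .
\end{equation}
There is a route $i\to j$ from every origin to every destination, and delivering one unit on it consumes $a_{ij}$ units of supply. We call $a_{ij}$ the \emph{multiplier} of the route. Negating the demand constraints puts \eqref{eq:tp} in the form \eqref{eq:lp}.

All costs will be positive, so an optimal plan meets every demand exactly. A feasible plan that meets every demand exactly is optimal if and only if there are \emph{prices} $u,v\ge0$ such that
\begin{equation}\label{eq:prices}
\begin{aligned}
&v_j\le c_{ij}+a_{ij}u_i\ \text{ on every route, with equality if }x_{ij}>0,\\
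&u_i=0\ \text{ if the supply of }i\text{ is not exhausted.}
\end{aligned}
\end{equation}

\begin{definition}
An \emph{interval assignment problem} is an instance of \eqref{eq:tp} with fixed positive costs in which all multipliers and supplies equal $1$, every demand is either $1$ or the interval $[0,1]$, and there are at least as many origins as destinations.
\end{definition}

Every scenario of such a problem has an optimal solution.

\begin{definition}
The \emph{uncertainty graph} of $\mathbf A$ is the bipartite graph with an edge between row $i$ and column $j$ for each uncertain entry $(i,j)$. Isolated vertices are disregarded. The \emph{cover number} $\kappa(\mathbf A)$ is the least total number of rows and columns that contain all uncertain entries.
\end{definition}

\section{Computational Complexity with Interval Right-Hand Sides (ORP$_b$)}\label{sec:b}

We first encode satisfiability in an interval assignment problem. A formula in conjunctive normal form is \emph{monotone} if each clause is positive (it contains only unnegated variables) or negative (it contains only negated ones). Any such formula can be made monotone with a linear increase in size, in the standard way: replace each literal $\neg z$ by a new variable $\bar z$, and add the clauses $z\vee\bar z$ and $\neg z\vee\neg\bar z$.

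Let $\varphi$ be monotone. Below, $C$ ranges over its positive clauses, $D$ over its negative clauses, and $(z,C)$ and $(z,D)$ over the occurrences of variables in them. We create
\begin{itemize}
\item origins $O$, $D$ and $(z,C)$;
\item destinations $Z$ and $C$, with demand $1$;
\item destinations $(z,D)$ and $(z,C)'$, with demand $[0,1]$.
\end{itemize}
We add as many dummy origins as there are destinations. The following routes are \emph{cheap} and cost $1$:
\begin{gather*}
O\to C,\qquad (z,C)\to C,\qquad (z,C)\to(z,C)',\\
(z,C)\to(z,D),\qquad D\to(z,D),\qquad D\to Z.
\end{gather*}
The fourth type joins each positive occurrence of a variable to each negative occurrence of the same variable. The route $O\to Z$ costs $1+\delta$, where $0<\delta\le1$. All other routes cost $2$.

\begin{lemma}\label{lem:sat}
(a) Let $x\in\Omega$ and $x_{OZ}>0$. Declare $z$ true exactly when $x_{(z,C),C}>0$ for some $C$. This truth assignment satisfies $\varphi$.

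(b) Given a satisfying truth assignment, choose a true variable $z_C$ in each positive clause $C$. Then some scenario has an optimal plan with $x_{OZ}=1$ and $x_{(z_C,C),C}=1$ for all $C$. If $\delta<1$, every optimal plan of this scenario has $x_{OZ}=1$.
\end{lemma}

\begin{proof}
(a) Take prices satisfying \eqref{eq:prices} and put $\mu=u_O\ge0$. Then $v_Z=\mu+1+\delta$. The routes leaving $O$ and the routes entering $Z$ give
\[
v_j\le\mu+2\ \ \forall j,\qquad v_C\le\mu+1,\qquad u_i\ge\mu+\delta-1\ \ \forall i,\qquad u_D\ge\mu+\delta .
\]
Origin $O$ sends less than one unit to $C$, so some origin $i\neq O$ ships to $C$. For every such $i$ we have $c_{iC}=v_C-u_i\le2-\delta$. The route is therefore cheap, which means that $i=(z,C)$ for some $z$ and that $u_i=v_C-1\le\mu$. It follows that all positive clauses are satisfied, and that each true variable $z$ has an occurrence with $u_{(z,C)}\le\mu$.

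Since $u_D>0$, origin $D$ ships a full unit. Less than one unit of it goes to $Z$, because $Z$ receives exactly one unit in total. Hence $D$ ships to some $j\ne Z$, and $c_{Dj}=v_j-u_D\le2-\delta$. Thus $j=(z,D)$ for some $z$, and $v_{(z,D)}=u_D+1\ge\mu+1+\delta$. If $z$ were true, a cheap route $(z,C)\to(z,D)$ would violate \eqref{eq:prices}. So $z$ is false and $D$ is satisfied.

(b) Choose a false variable $z_D$ in each negative clause. Set the demand to $1$ at each $(z_D,D)$ and at each $(z,C)'$ with $z\ne z_C$, and set the other uncertain demands to $0$. Ship one unit on each of the routes
\[
O\to Z,\qquad (z_C,C)\to C,\qquad D\to(z_D,D),\qquad (z,C)\to(z,C)'\quad(z\ne z_C).
\]
This meets all demands exactly. Call $Z$ and both ends of the routes of the last two types \emph{high}, and call all other origins and destinations \emph{low}. Put $u_i=\delta$ at high origins and $u_i=0$ at low ones. Put $v_j=1+\delta$ at high destinations and $v_j=1$ at low ones.

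High origins are exhausted, and $v_j-u_i=c_{ij}$ on every route used. Moreover, $v_j-u_i\le1$ unless $i$ is low and $j$ is high, in which case $v_j-u_i=1+\delta$. The cheap routes from low origins end at destinations $C$, $(z_C,C)'$ and $(z_C,D)$. These are all low, since $z_C$ is true and $z_D$ is false. Hence \eqref{eq:prices} holds and the plan is optimal.

The high demand exceeds the high supply by one. So every feasible plan sends at least one unit from low origins to high destinations. By complementary slackness, an optimal plan can do this only on routes of cost $1+\delta$. If $\delta<1$, the only such route is $O\to Z$.
\end{proof}

\begin{theorem}\label{thm:b}
Consider ORP$_b$ for interval assignment problems with costs in $\{1,2\}$.
\begin{enumerate}
\item[(i)] When $f$ is a single variable, it is NP-hard to distinguish $[\underline f,\overline f]=[0,0]$ from $[\underline f,\overline f]=[0,1]$.
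\item[(ii)] For general $f$, computing $\overline f$ is \FPNP-complete. Membership in \FPNP\ holds for all programs \eqref{eq:lp} with a fixed matrix.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $\delta=1$.

(i) Let $f=x_{OZ}$. If $\varphi$ is unsatisfiable, then $f$ vanishes on $\Omega$ by Lemma~\ref{lem:sat}(a). Otherwise $\overline f=1$ by Lemma~\ref{lem:sat}(b). In the plan constructed there, a dummy origin can replace $O$ at the same cost, so $\underline f=0$.

(ii) Krentel \cite{Kr} proved that the following problem is \FPNP-complete: given a Boolean formula $\psi(z_1,\dots,z_N)$, find its lexicographically largest satisfying assignment, or report that there is none. Using auxiliary variables, convert $\psi$ into a monotone formula whose satisfying assignments project exactly onto those of $\psi$. Add the clauses $C_i=z_i\vee z_i'$, where the $z_i'$ are new variables, and let
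\[
f(x)=2^Nx_{OZ}+\sum_{i=1}^N2^{N-i}x_{(z_i,C_i),C_i}.
\]
Let $x\in\Omega$. If $x_{OZ}=0$, then $f(x)<2^N$. If $x_{OZ}>0$, Lemma~\ref{lem:sat}(a) gives a satisfying assignment with $f(x)\le2^N+\sum_i2^{N-i}z_i$. Conversely, given a satisfying assignment, make all $z_i'$ true and choose $z_{C_i}=z_i$ whenever $z_i$ is true. Lemma~\ref{lem:sat}(b) then gives a plan attaining this bound. Thus $\overline f<2^N$ if $\psi$ is unsatisfiable, and otherwise the binary digits of $\overline f-2^N$ form the required assignment.

For membership, we use the decomposition by complementary slackness from \cite{GH}. With $A$ fixed, choosing a vanishing factor in each product of \eqref{eq:kkt2} makes \eqref{eq:kkt} a linear system. Hence the decision version is in NP. Furthermore, $\overline f$ is the value of a linear program of polynomial size, so it is a rational number of polynomial length. Binary search with an NP oracle, followed by rounding with continued fractions, finds it.
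\end{proof}

\begin{corollary}
Unless P${}={}$NP, no polynomial-time algorithm approximates $\overline f$ on the instances of Theorem~\ref{thm:b}(i) within any factor, or with additive error less than $1/2$. Nor can a polynomial-time method that returns valid upper bounds improve on the trivial bound $1$ for all those instances with $\overline f=0$.
\end{corollary}

\begin{remark}
The number of cost values in Theorem~\ref{thm:b} is the least possible. If all costs are equal, $\Omega$ is the polytope of plans that respect the supplies and whose deliveries lie in the demand intervals, so two linear programs solve ORP$_b$. With a third cost value, the hardness is independent of how ties are broken. Indeed, for $\delta=1/2$, Lemma~\ref{lem:sat} shows that either $x_{OZ}=0$ throughout $\Omega$, or $x_{OZ}=1$ in all optimal plans of some scenario.
\end{remark}

\section{Computational Complexity with an Interval Matrix (ORP)}\label{sec:A}

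We now allow uncertain matrix entries. Theorem~\ref{thm:A} determines the complexity of the general problem, Theorem~\ref{thm:cover} identifies cases that stay in NP, and Corollary~\ref{cor:dich} combines them.

\subsection{The General Case}

We reduce from the problem ETR-INV, which Abrahamsen, Adamaszek and Miltzow \cite{AAM} proved \ER-complete. It asks whether a system of equations of the forms
\[
\xi_i=1,\qquad \xi_i+\xi_j=\xi_l,\qquad \xi_i\xi_j=1
\]
has a solution with all variables in $[\frac12,2]$. Write the third form as $\xi_i-1/\xi_j=0$, and replace every equation by two inequalities. The system becomes
\begin{equation}\label{eq:sys}
\sum_{t\in T_k}\Big(\alpha_t\,\xi_{j(t)}+\frac{\sigma_t}{\xi_{j(t)}}\Big)\ge\gamma_k\qquad\forall k,
\end{equation}
where the sets $T_k$ of terms are disjoint, $|T_k|\le3$, and $\alpha_t,\sigma_t,\gamma_k\in\{-1,0,1\}$.

The difficulty is that a variable occurs in many terms, whereas an interval coefficient occurs only once. We give each term its own multipliers. The price inequalities will compare these with the variable, and the nonnegativity of one shipment for each $k$ will express \eqref{eq:sys}.

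\begin{theorem}\label{thm:A}
The decision version of ORP is \ER-complete. It is \ER-hard to decide whether $\underline f=0$ for instances of \eqref{eq:tp} with all of the following properties:
\begin{enumerate}
\item[(i)] supplies and demands are fixed integers of linear magnitude, and costs are fixed integers between $1$ and $10$;
\item[(ii)] all multipliers lie in $[\frac14,\frac94]$, and each origin has at most one uncertain multiplier;
\item[(iii)] every scenario has an optimal solution, and $\Omega$ is compact;
\item[(iv)] $f$ is the total shipment on a given set of routes.
\end{enumerate}
\end{theorem}

\begin{proof}
Membership in \ER\ follows from \eqref{eq:kkt}. We prove hardness in four steps.

\emph{Step 1: the instance.} Create \emph{inner nodes} $U_j,X_j$ for each variable, $R_k$ for each inequality, and $S_t,P_t,Q_t,D_t$ for each term. Give them the balances
\begin{gather*}
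\beta(U_j)=\beta(S_t)=0,\qquad\beta(X_j)=-1,\qquad\beta(P_t)=-12,\qquad\beta(Q_t)=4,\\
\beta(D_t)=12-\alpha_t,\qquad \beta(R_k)=\gamma_k-\sum_{t\in T_k}(4+3\sigma_t).
\end{gather*}
All balances have absolute value at most $22$. As in Orden's treatment of transshipment \cite{Or}, each inner node $p$ is both an origin, with supply $100+\beta(p)$, and a destination, with demand $100$. There is one more destination $Z$, with demand $1$, and one more origin $O$, whose supply is the total demand plus one.

Route $p\to q$ costs $1+\ell_{pq}$. Table~\ref{tab:routes} lists the multipliers and the values $\ell_{pq}$. The outcome $f$ is the total shipment on the routes that are neither tree routes nor loops.

\begin{table}[ht]
\centering
\caption{The routes. In a route involving a term $t$, the other indices are given by $t\in T_k$ and $j=j(t)$. The multipliers $\xi_j,g_t,h_t,e_t$ vary independently.}
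\label{tab:routes}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{llcc}
\toprule
type & route & multiplier & $\ell$\\
\midrule
tree & $O\to Z$,\quad $O\to U_j$,\quad $O\to R_k$ & $1$ & $4$\\
 & $U_j\to X_j$ & $\xi_j\in[1/2,2]$ & $0$\\
 & $R_k\to S_t$ & $1$ & $0$\\
 & $S_t\to P_t$ & $g_t\in[1/4,9/4]$ & $1+\sigma_t$\\
 & $Q_t\to P_t$ & $h_t\in[1/2,2]$ & $1$\\
 & $D_t\to R_k$ & $e_t\in[1/2,2]$ & $0$\\
\midrule
loop & $p\to p$ for every inner node $p$ & $1$ & $0$\\
\midrule
test & $X_j\to P_t$ & $1$ & $1$\\
 & $Q_t\to R_k$,\quad $D_t\to X_j$,\quad $R_k\to Z$ & $1$ & $0$\\
\midrule
other & $p\to Z$ for the remaining inner nodes $p$ & $1$ & $3$\\
 & all remaining routes & $1$ & $9$\\
\bottomrule
\end{tabular}
\end{table}

Properties (i), (ii) and (iv) are immediate. Origin $O$ can meet all demands, so every scenario has an optimal solution. No optimal plan exhausts $O$. Hence \eqref{eq:prices} forces $u_O=0$ and $v_q\le10$ for all $q$. An origin with $u_p>0$ ships a positive amount, so $u_p\le40$. The scenarios, optimal plans and prices satisfying the optimality conditions therefore form a closed and bounded set. This proves (iii).

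We write $\pi_q=v_q-1$, so that the route conditions in \eqref{eq:prices} read
\begin{equation}\label{eq:pi}
\pi_q\le\ell_{pq}+a_{pq}u_p,\qquad\text{with equality if }x_{pq}>0 .
\end{equation}

\emph{Step 2: the tree plan.} In each scenario, exactly one vector $x$ is supported on tree routes and loops, meets all demands exactly, and exhausts all inner supplies. To see this, subtract the demand equation of an inner node $p$ from its supply equation:
\[
\sum_{q\ne p}a_{pq}x_{pq}-\sum_{q\ne p}x_{qp}=\beta(p).
\]
Solving from the leaves of the tree gives
\begin{gather*}
x_{OZ}=x_{U_jX_j}=1,\qquad x_{OU_j}=\xi_j,\qquad x_{Q_tP_t}=\frac4{h_t},\qquad x_{S_tP_t}=12-\frac4{h_t},\\
x_{R_kS_t}=g_t\Big(12-\frac4{h_t}\Big),\qquad x_{D_tR_k}=\frac{12-\alpha_t}{e_t},
\end{gather*}
and
\begin{equation}\label{eq:root}
x_{OR_k}=\sum_{t\in T_k}\Big[g_t\Big(12-\frac4{h_t}\Big)-\frac{12-\alpha_t}{e_t}+4+3\sigma_t\Big]-\gamma_k .
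\end{equation}
Finally, $x_{pp}=100-\sum_{q\neq p}x_{qp}$. We call this vector the \emph{tree plan}.

We have $4\le12-4/h_t\le10$ and $x_{R_kS_t}\le22.5$. Thus $R_k$ receives at most $3\cdot22.5+22<100$ units from other nodes, and every other inner node receives at most $22.5$. So all loops and all tree routes carry positive amounts, except possibly the routes $O\to R_k$. The tree plan is feasible if and only if $x_{OR_k}\ge0$ for all $k$.

We will use the identity
\begin{equation}\label{eq:id}
\Big(\xi-\frac\sigma4\Big)\Big(12-\frac4\xi\Big)-(12-\alpha)\xi+4+3\sigma=\alpha\xi+\frac\sigma\xi .
\end{equation}

\emph{Step 3: if $\underline f=0$, then \eqref{eq:sys} is solvable.} By compactness, some scenario has an optimal plan $x$ with $f(x)=0$. Take prices for it. Only $O$ ships to $Z$, so $\pi_Z=4$. The routes into $Z$ now give $u_p\ge1$ for every inner node, and $u_{R_k}\ge4$. Hence all inner supplies are exhausted, and $x$ is the tree plan.

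The loops give $\pi_p=u_p$ at every inner node. The route $O\to R_k$ gives $\pi_{R_k}\le4$, so $\pi_{R_k}=4$. Equality in \eqref{eq:pi} on the other tree routes yields
\[
\pi_{U_j}=\pi_{S_t}=4,\qquad \pi_{X_j}=4\xi_j,\qquad
\pi_{P_t}=1+\sigma_t+4g_t=1+h_t\pi_{Q_t},\qquad e_t\pi_{D_t}=4 .
\]
With $j=j(t)$, the test routes give $\pi_{P_t}\le1+4\xi_j$, $\pi_{Q_t}\ge4$ and $\pi_{D_t}\ge4\xi_j$. Therefore
\begin{equation}\label{eq:cmp}
g_t\le\xi_j-\frac{\sigma_t}4,\qquad h_t\le\xi_j,\qquad e_t\le\frac1{\xi_j}.
\end{equation}
The right-hand sides in \eqref{eq:cmp} lie in the intervals of $g_t$, $h_t$ and $e_t$. On these intervals, \eqref{eq:root} is increasing in each of the three multipliers. Using \eqref{eq:id}, we obtain
\begin{equation}\label{eq:final}
0\le x_{OR_k}\le\sum_{t\in T_k}\Big(\alpha_t\xi_{j(t)}+\frac{\sigma_t}{\xi_{j(t)}}\Big)-\gamma_k .
\end{equation}
So the multipliers $\xi_j$ solve \eqref{eq:sys}.

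\emph{Step 4: if \eqref{eq:sys} is solvable, then $\underline f=0$.} Use a solution as the multipliers $\xi_j$, and choose $g_t,h_t,e_t$ with equality in \eqref{eq:cmp}. Then the second inequality in \eqref{eq:final} is an equality, so the tree plan is feasible. Put $u_O=0$ and
\[
\pi_Z=\pi_{U_j}=\pi_{R_k}=\pi_{S_t}=\pi_{Q_t}=4,\qquad
\pi_{X_j}=4\xi_j,\qquad \pi_{D_t}=4\xi_{j(t)},\qquad \pi_{P_t}=1+4\xi_{j(t)},
\]
with $u_p=\pi_p$ at inner nodes. Condition \eqref{eq:pi} holds with equality on all tree routes, loops and test routes. It holds on the other routes because every $\pi_p$ lies in $[2,9]$. Hence the tree plan is optimal, and its outcome is $0$. Since $f\ge0$, we have $\underline f=0$.
\end{proof}

In particular, approximating $\underline f$ within any factor is \ER-hard. Also, mixed integer linear feasibility is in NP. So, unless NP${}={}$\ER, no exact mixed integer linear formulation of the general ORP can be constructed in polynomial time.

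The construction also determines the complexity of testing whether a basis can be optimal, a question raised in \cite{survey}. As in \cite{MG}, a basis of \eqref{eq:lp} with slack variables is called optimal if it is primal and dual feasible.

\begin{corollary}
Deciding whether a given basis is optimal in at least one scenario is \ER-complete, even if the basis matrix is nonsingular in every scenario.
\end{corollary}

\begin{proof}
Membership is clear. For hardness, let $B$ consist of the tree routes, the loops and the slack variable of $O$. With $N$ inner nodes, these are $2N+2$ columns for $2N+2$ rows. The uniqueness in Step~2 shows that the basis matrix is always nonsingular. If $B$ is optimal in some scenario, then $\underline f=0$. Conversely, if \eqref{eq:sys} is solvable, the prices of Step~4 give reduced cost zero to every column of $B$, so $B$ is optimal in that scenario.
\end{proof}

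\subsection{Uncertainty in Few Rows and Columns}

Section~\ref{sec:ex} shows that an optimal scenario can be irrational even when $\kappa(\mathbf A)=2$. We therefore use certificates that consist only of index sets. The proof combines an active set argument, familiar from quadratic programming \cite{Va}, with the diagonal perturbation of quadratic maps due to Grigoriev and Pasechnik \cite{GP}. It also uses the following result \cite{Re}: first-order sentences over the reals with a fixed number of variables, whose polynomials have rational coefficients and are written densely, can be decided in polynomial time.

\begin{lemma}\label{lem:np}
Fix $\kappa$. Let $M(t)$ be a matrix and $h(t)$ a vector whose entries are affine functions of $t\in\R^\kappa$, and let $F_1,\dots,F_\kappa$ be polynomials of degree at most two in $z\in\R^\nu$. All coefficients are rational. Deciding whether there are $t$ and $z$ with
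\begin{equation}\label{eq:few}
M(t)z\le h(t),\qquad F_1(z)=\dots=F_\kappa(z)=0
\end{equation}
is in NP.
\end{lemma}

\begin{proof}
Given a system of linear equations and a square submatrix, \emph{solving by that submatrix} will mean the following. We keep only its rows, and use Cramer's rule to express the variables of its columns in terms of the other, free, variables. The submatrix may be empty, with determinant $1$. If the system is consistent and the submatrix is nonsingular of maximum order, this parametrizes all solutions. If the entries are densely written polynomials in a fixed number of parameters, the determinants involved can be computed in polynomial time by interpolation.

\emph{The certificate.} It consists of the positions of two square submatrices. The first is a submatrix of $M(t)$, with determinant $\Delta_1(t)$. Solving $M(t)z=h(t)$ by it gives an affine map $z=\phi_t(w)$, where $w\in\R^d$ collects the free variables. For $l=0,\dots,\kappa$, let $E_l=\operatorname{diag}(1^l,2^l,\dots,d^l)$. With new parameters $\varepsilon$ and $\lambda=(\lambda_0,\dots,\lambda_\kappa)$, put
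\[
L(w)=\lambda_0\,\varepsilon\|w\|^2+\sum_{l=1}^\kappa\lambda_l\big(F_l(\phi_t(w))+\varepsilon\,w^TE_lw\big).
\]
Then $\Delta_1^2\,\nabla_wL=0$ is a $d\times d$ linear system in $w$ whose entries are polynomials in $(t,\varepsilon,\lambda)$. The second submatrix belongs to this system and must have order at least $d-\kappa$. Let $\Delta_2(t,\varepsilon,\lambda)$ be its determinant. Solving by it leaves a vector $\omega$ of at most $\kappa$ free variables. Substitution in $\phi_t$ expresses $z$ as a rational function $\zeta(t,\varepsilon,\lambda,\omega)$ with denominator $\Delta_1\Delta_2$.

The verifier accepts if the following sentence is true:
\begin{equation}\label{eq:sentence}
\exists t,\rho\ \ \forall\eta>0\ \ \exists\varepsilon,\lambda,\omega:\quad
\Delta_1\Delta_2\ne0,\quad M(t)\zeta\le h(t),\quad\|\zeta\|^2\le\rho,\quad\sum_lF_l(\zeta)^2\le\eta .
\end{equation}
It has at most $3\kappa+4$ variables. After clearing denominators by an even power of $\Delta_1\Delta_2$, its polynomials have polynomial degree and length. So it can be decided in polynomial time.

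\emph{An accepted certificate implies solvability.} Fix $t$ and $\rho$ as in \eqref{eq:sentence}, and let $\eta\to0$. The resulting points $\zeta$ are bounded, and any limit point solves \eqref{eq:few}.

\emph{A solvable system has an accepted certificate.} Fix $t$ for which \eqref{eq:few} is solvable. Choose a solution $z^*$ whose set $I$ of active inequalities is maximal under inclusion. Let the first submatrix be nonsingular of maximum order within the rows $I$. Then $\phi=\phi_t$ parametrizes the affine space on which these rows hold with equality. If $d=0$, then $\zeta=z^*$ and we are done.

Otherwise, let $W=\{w:M(t)\phi(w)\le h(t)\}$ and $z^*=\phi(w^*)$. If $\phi(w)$ solves \eqref{eq:few}, then all inequalities outside $I$ are strict there, by maximality. Hence every such $w$ is an interior point of $W$.

For $\varepsilon>0$, consider the problem
\[
\min\;\varepsilon\|w\|^2\quad\text{subject to}\quad w\in W,\qquad
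\big|F_l(\phi(w))+\varepsilon\,w^TE_lw\big|\le\sqrt\varepsilon\quad(l=1,\dots,\kappa).
\]
For small $\varepsilon$, the point $w^*$ is feasible. So there is a minimizer $w_\varepsilon$, with $\|w_\varepsilon\|\le\|w^*\|$, and $F_l(\phi(w_\varepsilon))\to0$ as $\varepsilon\to0$. Every limit point of $w_\varepsilon$ gives a solution of \eqref{eq:few}, and is therefore interior to $W$. Hence $w_\varepsilon$ is interior to $W$ for all small $\varepsilon$. At most one side of each two-sided constraint is active, so the Fritz John conditions give a vector $\lambda\ne0$ with $\nabla_wL(w_\varepsilon)=0$.

It remains to bound the rank of this linear system. Let $H_l$ be the symmetric matrix of the quadratic part of $F_l\circ\phi$, and let $H_0=0$. Up to a nonzero factor, the matrix of the system is
\[
G(\theta,\lambda)=\sum_{l=0}^\kappa\lambda_l(E_l+\theta H_l),\qquad\theta=1/\varepsilon .
\]
The condition $\operatorname{rank}G<d-\kappa$ defines a Zariski closed subset of $\mathbb C\times\mathbb P^\kappa(\mathbb C)$. By the main theorem of elimination theory, its projection to the $\theta$-line is Zariski closed, so it is finite or all of $\mathbb C$. It does not contain $0$. Indeed, $G(0,\lambda)$ is diagonal, and its diagonal entries are the values at $1,\dots,d$ of a nonzero polynomial of degree at most $\kappa$. The projection is therefore finite. Thus, for all small $\varepsilon$, the rank is at least $d-\kappa$ for every $\lambda\neq0$.

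There are finitely many submatrices, so the same one is nonsingular of maximum order along some sequence $\varepsilon\to0$. Take it as the second submatrix, and let $\omega$ consist of the free coordinates of $w_\varepsilon$. Along this sequence $\zeta(t,\varepsilon,\lambda,\omega)=\phi(w_\varepsilon)$, which proves \eqref{eq:sentence}.
\end{proof}

\begin{theorem}\label{thm:cover}
For every fixed $\kappa$, the decision version of ORP is in NP on instances with $\kappa(\mathbf A)\le\kappa$ and arbitrary interval vectors $\mathbf b$ and $\mathbf c$.
\end{theorem}

\begin{proof}
Guess a set $I$ of rows and a set $J$ of columns that contain all uncertain entries, with $|I|+|J|\le\kappa$. Guess also a vanishing factor in each product of \eqref{eq:kkt2}. Let $z$ consist of $x,x',y,y',b,c$ and the uncertain entries of $A$. Introduce one parameter for each $y_i$ with $i\in I$ and for each $x_j$ with $j\in J$, and require each of these variables to equal its parameter.

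In row $i\notin I$ of $Ax+x'=b$, every uncertain entry multiplies some $x_j$ with $j\in J$. Replacing that $x_j$ by its parameter makes the row linear in $z$. The same argument applies to the equations of $c+A^Ty=y'$ indexed by $j\notin J$. At most $\kappa$ equations of \eqref{eq:kkt1} remain, and they are quadratic in $z$. The guessed equations, the sign constraints, the interval bounds and $r^Tx\le\gamma$ are linear. The system thus has the form \eqref{eq:few}, and Lemma~\ref{lem:np} applies.
\end{proof}

\begin{corollary}\label{cor:dich}
Let $\mathcal G$ be a nonempty class of bipartite graphs closed under isomorphism and taking subgraphs. Consider the decision version of ORP on instances promised to have their uncertainty graph in $\mathcal G$. It is NP-complete if the matchings in $\mathcal G$ have bounded size, and \ER-complete otherwise.
\end{corollary}

\begin{proof}
By K\H{o}nig's theorem, $\kappa(\mathbf A)$ is the size of a largest matching in the uncertainty graph. In the bounded case, Theorem~\ref{thm:cover} gives membership in NP. Theorem~\ref{thm:b}(i), with outcome $-x_{OZ}$ and $\gamma=-1$, gives hardness for the graph with no edges. In the unbounded case, $\mathcal G$ contains every matching. By property (ii), the uncertainty graphs in Theorem~\ref{thm:A} are matchings.
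\end{proof}

\section{Properties of the Outcome Range Problem}\label{sec:prop}

Mohammadi and Gentili give conditions under which an endpoint of the range is attained at a vertex of the box of scenarios. For assignment problems this always happens, and enumerating the vertices is essentially the best one can do.

\begin{proposition}
For an interval assignment problem with $k$ uncertain demands, $\underline f$ and $\overline f$ are attained in scenarios with integer demands. Hence ORP$_b$ can be solved with $O(2^k)$ linear programs. Under the exponential time hypothesis, it cannot be solved in time $2^{o(k)}$ times a polynomial in the input size.
\end{proposition}

\begin{proof}
Let $x^*\in\Omega$ have prices $u,v$. Consider the nonnegative plans that respect the supplies, exhaust the origins with $u_i>0$, use only routes with $v_j-u_i=c_{ij}$, and deliver to each destination an amount within its demand interval. They form a polytope containing $x^*$. By \eqref{eq:prices}, each of them is optimal in the scenario given by its own deliveries. By total unimodularity, the vertices of this polytope are integral. So $\Omega$ contains integral plans with outcome at most $f(x^*)$ and at least $f(x^*)$. It therefore suffices to optimize $f$ over the optimal face of each of the $2^k$ integer scenarios.

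The construction of Section~\ref{sec:b} turns a 3-SAT instance with $N$ clauses into a problem with $k=O(N)$. The exponential time hypothesis excludes time $2^{o(N)}$ for 3-SAT \cite{IPZ}.
\end{proof}

With an interval matrix, the set $\Omega$ is semialgebraic over the rationals by \eqref{eq:kkt} and the Tarski--Seidenberg theorem. A finite endpoint of the range is therefore an algebraic number. There is no further restriction.

\begin{proposition}
For every real algebraic number $\alpha$, there is an instance of ORP with fixed $b$ and $c$ in which every scenario has an optimal solution and $\underline f=\alpha$.
\end{proposition}

\begin{proof}
Choose rationals $\alpha_0<\alpha<\alpha_1$ such that the derivative of the minimal polynomial of $\alpha$ has no zero on $[\alpha_0,\alpha_1]$. Write $\alpha=\alpha_0+(\alpha_1-\alpha_0)\tau$. An affine substitution and a scaling give a rational polynomial $G(t)=\sum_{i=0}^dG_it^i$ with $G(\tau)=0$ and $G'\ge1$ on $[0,1]$.

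Take $d$ independent copies of \eqref{eq:block} and add their objectives. Define the affine expressions $y_0=1$, $y_i=q_i-p_i$ and $s_i=q_i+q_i'-1$. By \eqref{eq:surface}, optimal solutions satisfy $p_i,s_i\in[0,1]$ and $y_i=s_ip_i$, and all such values occur. Add a variable $w$ of cost zero and the constraints
\[
|p_i-p_1|\le w,\quad |s_i-y_{i-1}|\le w\quad(i=1,\dots,d),\qquad
\Big|\sum_{i=0}^dG_iy_i\Big|\le w\le1+\sum_{i=0}^d|G_i| .
\]
With $w$ at its upper bound they hold for all optimal solutions of the copies, so these solutions do not change.

On $\Omega$ we have $|y_i-p_1^i|\le|y_{i-1}-p_1^{i-1}|+2w$, and hence $|y_i-p_1^i|\le2iw$. With $K=1+2\sum_ii|G_i|$, it follows that $|p_1-\tau|\le|G(p_1)|\le Kw$. Therefore
\[
f=\alpha_0(p_1+p_1')+(\alpha_1-\alpha_0)(p_1+Kw)\ge\alpha\quad\text{on }\Omega .
\]
Equality holds for $p_i=\tau$, $s_i=\tau^{i-1}$ and $w=0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

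We replaced the NP-hardness of the outcome range problem by an exact classification. With interval right-hand sides, the full difficulty is present in assignment problems with two cost values. With an interval matrix, the decision problem stays in NP while a bounded number of rows and columns contain the uncertain entries. Otherwise it is \ER-complete, even for generalized transportation problems.

Two questions remain. The reduction in Theorem~\ref{thm:A} uses ties between optimal plans, as the definition of $\Omega$ permits, and it gives no additive gap. We do not know whether \ER-hardness persists when every scenario has a unique optimal solution, or when a constant additive error is allowed.

\end{document}
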